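\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A Short Stability Proof for Adaptive Identification of Switched Systems Using Two-Tier Filters with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives a short, self-contained proof of the stability theorem of Patel, Basu Roy and Bhasin for their memory-based identifier of switched systems. As in their work, the plant is noise-free, the state, the input and the current mode are measured, and the switching instants do not accumulate. The parameter estimation error is uniformly stable without any excitation. Under intermittent initial excitation (IIE) and a gain condition, it is uniformly globally exponentially stable once the excitation window has ended. The proof treats the running filter value and the stored value of a subsystem as one continuous signal. A single integral formula then describes both filter layers, and a single differential inequality gives both conclusions, with the original convergence rate. Active and inactive phases need no separate stability analysis, and the two excitation lemmas of the original proof are not used.
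\end{abstract}

\section{INTRODUCTION}
A switched system consists of a family of subsystems and a signal that selects which of them drives the state \cite{liberzon}. A subsystem supplies data only while it is selected. An identifier that is to keep learning at other times must therefore remember what it has seen.

Memory has a long history in adaptive estimation. Kreisselmeier \cite{kreisselmeier} accumulates past data by filtering products of the regressor, and the excitation properties of this construction are studied in \cite{aranovskiy}. Concurrent learning \cite{chowdhary} replaces persistence of excitation by a rank condition on recorded samples, and is applied to piecewise affine systems in \cite{kersting}. The initial excitation design of \cite{roy} uses two layers of filters and a recorded value of the second layer. Patel, Basu Roy and Bhasin \cite{patel} carry this design over to switched systems by saving and restoring the filter states at each switch. Their main result \cite[Theorem 1]{patel} asserts uniform stability of the estimation error and, under intermittent initial excitation (IIE) and a gain condition, uniform global exponential stability (UGES) in a delayed sense. More recently, observers that are frozen while their mode is inactive have been analyzed under a dwell-time condition \cite{sereno}, and several memory schemes have been described as integration of the data against a nonnegative measure \cite{patil}.

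The closest earlier proofs are those of \cite{patel} and of its sequel on adaptive control \cite{patelmrac}, which follows the same plan. Three features account for the length of the argument in \cite{patel}: (i) the filters are solved separately between consecutive resets, (ii) two lemmas show that IIE is equivalent to positive definiteness of the second-layer matrix and that this definiteness persists, and (iii) the Lyapunov derivative is estimated in four cases (active or inactive, before or after excitation), which leads to two decay rates that must be merged.

The present note proves the same theorem for the same estimator without these steps. Two observations make this possible. First, the resets are invisible to any one subsystem, because it resumes from exactly the value that it saved. This removes (i), and also the distinction between active and inactive phases. Second, all of the asserted decay comes from one constant recorded matrix, so the other terms only need to be positive semi-definite. This removes (ii) and the second rate. The whole argument consists of the proofs of Proposition 1 and Theorem 1 below, and it relies on no cited result.

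The tools are standard, and the contribution lies in the shorter route. The quadratic Lyapunov function is that of \cite{patel}. An equation gated by the activity of a subsystem appears, for one filter, inside the proof of \cite[Lemma 1]{patel}; here it is used for all the filters from the outset. Discarding semi-definite terms in favor of a recorded positive definite matrix is the usual argument of concurrent learning \cite{chowdhary}.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, $I$ is an identity matrix, $\otimes$ is the Kronecker product, and $vec$ stacks the columns of a matrix. For symmetric matrices, $A\geq B$ means that $A-B$ is positive semi-definite, and $\lambda_{min}$, $\lambda_{max}$ are the extreme eigenvalues.

\section{PROBLEM FORMULATION AND PRELIMINARIES}
\subsection{System Description}
The plant is
\begin{equation}\label{plant}
\dot{x}=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x(t_0)=x_0,
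\end{equation}
with state $x(t)\in\mathbb{R}^n$, locally integrable input $u(t)\in\mathbb{R}^m$, and unknown matrices $A_i,B_i$ for $i\in\mathbf{S}=\{1,\dots,M\}$. The signal $\sigma:[t_0,\infty)\to\mathbf{S}$ is piecewise constant and right-continuous. Only finitely many of its switching instants $t_1<t_2<\cdots$ lie in any bounded interval. The values $x(t)$, $u(t)$ and $\sigma(t)$ are available at time $t$, and $x$ does not jump. Differential equations are understood to hold almost everywhere, with solutions that are locally absolutely continuous between resets. Neither a dwell time nor a bound on $x$ or $u$ is assumed.

With $Y\triangleq[\,I_n\otimes x^T\;\; I_n\otimes u^T\,]$, the plant takes the form
\begin{equation}\label{reg}
\dot{x}=Y\theta_{\sigma(t)},\qquad
\theta_i\triangleq\begin{bmatrix}vec(A_i^T)\\ vec(B_i^T)\end{bmatrix}.
\end{equation}
Affine subsystems are included by appending a constant component to $u$.

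\subsection{Identification Objective}
Each subsystem has its own estimate $\hat{\theta}_i(t)$. The aim is to bound the error $\tilde{\theta}_i\triangleq\hat{\theta}_i-\theta_i$ and, when the data are sufficiently rich, to show that it decays exponentially.

\subsection{Preliminary Definitions}
Let $\mathfrak{I}_i(t)=1$ if $\sigma(t)=i$, in which case subsystem $i$ is called active, and let $\mathfrak{I}_i(t)=0$ otherwise.

\noindent\textit{\textbf{Definition 1}} (\cite{patel}): Along a given trajectory, a matrix signal $\varphi$ is IIE for subsystem $i$, with window $T\in(0,\infty)$ and degree $\alpha>0$, if
\[
\int_{t_0}^{t_0+T}\mathfrak{I}_i(\tau)\,\varphi(\tau)^T\varphi(\tau)\,d\tau\geq\alpha I.
\]

\section{SWITCHED ADAPTIVE ESTIMATOR}
This section recalls the estimator of \cite{patel} and derives the facts about its filters that are needed later.

\subsection{First and Second Layer Filters}
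Let $k_f,k_s>0$. Between switching instants, the filters obey
\begin{subequations}\label{filters}
\begin{align}
\dot{N}&=-k_fN+Y, & \dot{g}&=-k_fg+\dot{x},\label{layer1}\\
\dot{Q}&=-k_sQ+N^TN, & \dot{G}&=-k_sG+N^Tg.\label{layer2}
\end{align}
\end{subequations}
Each $Z\in\{N,g,Q,G\}$ has one memory slot $\mathbf{S}_{Z,i}$ per subsystem. All filters and slots are zero at $t_0$. At a switch from subsystem $p$ to subsystem $q$ at time $t_k$, the outgoing value is saved and the incoming value is restored:
\begin{equation}\label{reset}
\mathbf{S}_{Z,p}\leftarrow Z(t_k^-),\qquad Z(t_k)=\mathbf{S}_{Z,q}.
\end{equation}

\noindent\textit{\textbf{Remark 1}}: Computing $g$ does not require $\dot{x}$. Let $\dot{h}=-k_fh+x$, with the same initialization and resets. Then $z=g-x+k_fh$ satisfies $\dot{z}=-k_fz$ between switches, so
\[
g(t)=x(t)-k_fh(t)+e^{-k_f(t-t_k)}z(t_k),\quad t\in[t_k,t_{k+1}).
\]
The corresponding formula \cite[(12)]{patel} omits the exponential factor on $g(t_k)$ and $h(t_k)$. Throughout this note, $g$ is the solution of its defining equations (\ref{layer1}) and (\ref{reset}).

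\subsection{Filter States of a Subsystem}
For $Z\in\{N,g,Q,G\}$, join the running and stored values into one signal,
\begin{equation}\label{own}
Z_i(t)\triangleq\begin{cases}Z(t),&\sigma(t)=i,\\ \mathbf{S}_{Z,i}(t),&\sigma(t)\neq i.\end{cases}
\end{equation}

\noindent\textit{\textbf{Proposition 1}}: For all $i\in\mathbf{S}$ and $t\geq t_0$,
\begin{gather}
g_i(t)=N_i(t)\theta_i,\qquad G_i(t)=Q_i(t)\theta_i,\label{ident}\\
Q_i(t)\geq e^{-k_s(t-t_0)}\int_{t_0}^{t}\mathfrak{I}_i\,N^TN\,d\tau\geq0.\label{lower}
\end{gather}

\noindent\textbf{Proof}: Each filter in (\ref{filters}) has the form $\dot{Z}=-kZ+F$. The signal $Z_i$ follows this equation while $i$ is active and is constant otherwise. It has no jumps, since (\ref{reset}) copies $Z$ into slot $i$ when $i$ is switched out and copies it back when $i$ is switched in. Hence $\dot{Z}_i=\mathfrak{I}_i(-kZ_i+F)$ on $[t_0,\infty)$ with $Z_i(t_0)=0$, and variation of constants gives
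\begin{equation}\label{formula}
Z_i(t)=\int_{t_0}^{t}\mathfrak{I}_i(\tau)\,e^{-k\int_\tau^t\mathfrak{I}_i(\rho)\,d\rho}\,F(\tau)\,d\tau.
\end{equation}
Only times at which $i$ is active contribute to (\ref{formula}). At those times $\dot{x}=Y\theta_i$, so (\ref{formula}) with $k=k_f$ gives $g_i=N_i\theta_i$. Consequently $N^Tg=N^TN\theta_i$ at those times, and (\ref{formula}) with $k=k_s$ gives $G_i=Q_i\theta_i$. Finally, for $Z=Q$ the input $F=N^TN$ is symmetric and positive semi-definite, and the exponential is at least $e^{-k_s(t-t_0)}$. This gives (\ref{lower}). \hfill$\blacksquare$

\subsection{Parameter Estimation Law}
At time $t_0+T_i$, the estimator for subsystem $i$ records
\begin{equation}\label{record}
\bar{Q}_i\triangleq Q_i(t_0+T_i),\qquad \bar{G}_i\triangleq G_i(t_0+T_i).
\end{equation}
Let $s_i(t)=0$ for $t<t_0+T_i$ and $s_i(t)=1$ from then on. The estimate starts from an arbitrary value, is never reset, and obeys
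\begin{equation}\label{law}
\begin{split}
\dot{\hat{\theta}}_i=\Gamma_i\big[\,&k_{li}N_i^T(g_i-N_i\hat{\theta}_i)+k_{lli}(G_i-Q_i\hat{\theta}_i)\\
&+s_ik_{swi}(\bar{G}_i-\bar{Q}_i\hat{\theta}_i)\big],
\end{split}
\end{equation}
where $\Gamma_i=\Gamma_i^T>0$ and $k_{li},k_{lli},k_{swi}>0$. If no record is ever taken, then $T_i=\infty$ and the last term is absent. Exponential convergence is claimed under the following assumption.

\noindent\textit{\textbf{Assumption 1}}: The signal $N$ is IIE for subsystem $i$, with window $T_i<\infty$ and some degree $\alpha_i>0$.

\noindent\textit{\textbf{Remark 2}}: Inserting the two cases of (\ref{own}) into (\ref{law}) gives exactly the two branches of the law \cite[(30)--(31)]{patel}. In \cite{patel}, the record consists of $Q(t_0+T_i)$ and $G(t_0+T_i)$ and is taken while subsystem $i$ is active (see Lemma 1 and Remark 9 there). It then coincides with (\ref{record}). Assumption 1 is needed here only for the subsystem and the trajectory under consideration.

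\section{STABILITY ANALYSIS}
Parts (a) and (b) of the next theorem contain \cite[Theorem 1]{patel}, whose exponential estimate is the case $r=t_0+T_i$ of (\ref{uges}). Part (c) shows that IIE makes the gain condition attainable.

\noindent\textit{\textbf{Theorem 1}}: Consider the plant (\ref{plant}) with the filters (\ref{filters})--(\ref{reset}) and the law (\ref{law}). Fix $i\in\mathbf{S}$, and put $\underline{\lambda}=\lambda_{min}(\Gamma_i)$, $\overline{\lambda}=\lambda_{max}(\Gamma_i)$ and $\gamma_1=(\overline{\lambda}/\underline{\lambda})^{1/2}$.

(a) With or without excitation, the origin of the error dynamics is uniformly stable:
\begin{equation}\label{us}
\|\tilde{\theta}_i(t)\|\leq\gamma_1\|\tilde{\theta}_i(r)\|,\qquad t\geq r\geq t_0.
\end{equation}

(b) Suppose that Assumption 1 holds and that, for a chosen $\bar{\eta}_i>0$,
\begin{equation}\label{gain}
k_{swi}\lambda_{min}(\bar{Q}_i)\geq\bar{\eta}_i.
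\end{equation}
Then the origin is UGES in the delayed sense: with $\gamma_2=\bar{\eta}_i\underline{\lambda}$,
\begin{equation}\label{uges}
\|\tilde{\theta}_i(t)\|\leq\gamma_1e^{-\gamma_2(t-r)}\|\tilde{\theta}_i(r)\|,\quad t\geq r\geq t_0+T_i.
\end{equation}
The constants $\gamma_1,\gamma_2$ depend only on $\Gamma_i$ and $\bar{\eta}_i$, and not on the initial conditions, the input or the switching signal.

(c) Under Assumption 1, condition (\ref{gain}) holds whenever $k_{swi}\,\alpha_ie^{-k_sT_i}\geq\bar{\eta}_i$.

\noindent\textbf{Proof}: By (\ref{ident}), applied at time $t$ and at the recording time, the law (\ref{law}) becomes
\begin{equation}\label{error}
\begin{gathered}
\dot{\tilde{\theta}}_i=-\Gamma_iP(t)\tilde{\theta}_i,\\
P\triangleq k_{li}N_i^TN_i+k_{lli}Q_i+s_ik_{swi}\bar{Q}_i.
\end{gathered}
\end{equation}
This equation is linear with piecewise continuous coefficients, so its solutions exist for all $t\geq t_0$. By (\ref{lower}), each of the three terms of $P$ is positive semi-definite.

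Let $V=\tilde{\theta}_i^T\Gamma_i^{-1}\tilde{\theta}_i$, so that $\underline{\lambda}V\leq\|\tilde{\theta}_i\|^2\leq\overline{\lambda}V$. If $P\geq cI$ on $[r,t]$ for a constant $c\geq0$, then on that interval
\[
\dot{V}=-2\tilde{\theta}_i^TP\tilde{\theta}_i\leq-2c\|\tilde{\theta}_i\|^2\leq-2c\underline{\lambda}V.
\]
The absolutely continuous function $e^{2c\underline{\lambda}\tau}V(\tau)$ is therefore nonincreasing on $[r,t]$, and hence
\begin{equation}\label{master}
\|\tilde{\theta}_i(t)\|\leq\gamma_1e^{-c\underline{\lambda}(t-r)}\|\tilde{\theta}_i(r)\|.
\end{equation}
The choice $c=0$ is always admissible and gives (a). For $r\geq t_0+T_i$, condition (\ref{gain}) allows $c=\bar{\eta}_i$, which gives (b). Lastly, (\ref{lower}) at $t=t_0+T_i$ and Assumption 1 yield $\bar{Q}_i\geq\alpha_ie^{-k_sT_i}I$, which gives (c). \hfill$\blacksquare$

\noindent\textit{\textbf{Remark 3}}: The shorter argument loses nothing in the constants. The rate $\gamma_2=\bar{\eta}_i/\lambda_{max}(\Gamma_i^{-1})$ is the one obtained in \cite{patel}. The faster decay found there during an inactive interval after $t_0+T_i$ is (\ref{master}) on that interval, with $c=\bar{\eta}_i+k_{lli}\lambda_{min}(\mathbf{S}_{Q,i})$. The value of $\gamma_1$ printed in \cite{patel} is the reciprocal of the one above. This is a misprint, since (\ref{uges}) at $t=r$ forces $\gamma_1\geq1$; the analogous constant in \cite{patelmrac} has the correct form.

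\noindent\textit{\textbf{Remark 4}}: By (b) and (c), under Assumption 1 every $k_{swi}>0$ gives exponential convergence after $t_0+T_i$, at a rate of at least $k_{swi}\alpha_ie^{-k_sT_i}\underline{\lambda}$. This rate is uniform over any family of trajectories that share $\alpha_i$ and $T_i$. The role of (\ref{gain}) is to prescribe the rate in advance.

\section{CONCLUSION}
For the noise-free switched plant with measured state, input and mode, the estimator of \cite{patel} has been shown to be uniformly stable, and to be UGES in the delayed sense under IIE and the gain condition. Once the running and stored filter values of a subsystem are read as one signal, the error obeys the single equation (\ref{error}), whose matrix $P$ is a sum of positive semi-definite terms. Both stability claims are then instances of the estimate (\ref{master}).

\end{document}
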